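# Large deviations of the $L^1$ error of the kernel density estimator for every irreducible Markov chain with an invariant density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f_n^*$ be the kernel estimator of the invariant density $f$ of an irreducible Markov chain in $\mathbb R^d$. We prove that $\|f_n^*-f\|_1$ satisfies the large-deviation principle with no further assumption on the chain. This was known for uniformly ergodic chains and for reversible, uniformly integrable chains. The bandwidth may depend on the data. The rate function is locally Lipschitz on $[0,2)$, never exceeds that of an independent sample, and is non-zero exactly when the chain is geometrically recurrent. The estimator is Bahadur efficient at every radius.

*Keywords:* Bahadur efficiency; Donsker–Varadhan entropy; geometric recurrence; irreducible Markov chains; kernel density estimator; large deviations

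## 1. Introduction

Consider a Markov chain $\{X_n;\ n\ge0\}$ in $\mathbb R^d$ with transition kernel $P$, and write $\mathbb P_\beta$ for its law when $X_0$ has distribution $\beta$. Our only standing assumption is the following.

**(H)** $P$ has an invariant probability measure $\mu(dx)=f(x)dx$ and is irreducible: $\sum_{k\ge1}P^k(x,A)>0$ for all $x$ whenever $\mu(A)>0$.

Fix a probability density $K$ on $\mathbb R^d$ and put $K_h=h^{-d}K(\cdot/h)$. As in Lei (2006), the empirical measure, the kernel estimator of $f$ and its error are

$$L_n=\frac1n\sum_{i=0}^{n-1}\frac{\delta_{X_i}+\delta_{X_{i+1}}}2,\qquad f_n^*=K_{h_n}*L_n,\qquad D_n^*=\int|f_n^*-f|\,dx. \tag{1.1}$$

Giving equal weights to the observations would change $D_n^*$ only by $O(1/n)$. We allow $h_n$ to be any Borel function of $X_0,\dots,X_n$, and impose one or both of the conditions

$$0<h_n\le b_n,\qquad b_n\to0, \tag{1.2}$$

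$$h_n\ge a_n>0,\qquad na_n^d\to\infty, \tag{1.3}$$

where $a_n$ and $b_n$ are deterministic.

For independent observations and deterministic bandwidths, Devroye (1983) showed that these two conditions are necessary and sufficient for $D_n^*\to0$. In that setting Louani (2000) found the exact exponential rate for $D_n^*$ (see also Beirlant *et al.* 2001), and Lei *et al.* (2003) studied the large-deviation principle (LDP) for $f_n^*$. Lei and Wu (2005) treated chains that are uniformly ergodic in the strong sense that $C^{-1}\mu\le N^{-1}\sum_{k=1}^NP^k(x,\cdot)\le C\mu$. The closest work to ours is Lei (2006), where the chain is reversible and also satisfies

**(UI)** for some $N\ge1$, the family $\{(P^Nu)^2;\ \|u\|_{L^2(\mu)}\le1\}$ is uniformly integrable.

The hypotheses of both papers give the LDP for $L_n$ in the $\tau$-topology (see Wu 2000). Its rate function is the Donsker–Varadhan entropy

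$$J(\nu)=\begin{cases}\sup\{\int\log(u/Pu)\,d\nu;\ u\ge1\text{ bounded and Borel}\},&\nu\ll\mu,\\ +\infty,&\text{otherwise.}\end{cases} \tag{1.4}$$

These hypotheses are restrictive. Both fail if $P(x,\{x\})>0$ on a set of positive $\mu$-measure, so they exclude every Metropolis–Hastings chain with a positive rejection rate.

More general chains have been studied from other points of view. Lower bounds for $L_n$ require only irreducibility, while upper bounds for closed sets require more (de Acosta 1988; 2022). Daures (2026) obtains a weak LDP for $L_n$, in the topology of weak convergence, without irreducibility. For geometrically ergodic chains, Kontoyiannis and Meyn (2003) give exact asymptotics for one additive functional near its mean. The inequality of Dedecker and Gouëzel (2015) gives an exponential bound for $D_n^*$ for such chains, without identifying the exponent.

We show here that reversibility and (UI) can both be removed from Lei's theorem on $D_n^*$, with nothing put in their place. We also prove that the rate function is continuous, so that the upper and lower bounds agree at every radius.

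This result cannot be derived from an LDP for $L_n$, because that LDP may be false under (H). Bryc and Smolenski (1993) and Bryc and Dembo (1996) give positive recurrent counterexamples on the integers, and adding independent uniform variables to such a chain produces one with an invariant density. Instead we use the fact that $D_n^*$ is a supremum over *all* test functions bounded by $1$. At small cost, each of them can be raised to $1$ outside a fixed set of large measure. For the modified functions we prove a Cramér-type bound with the exact exponent and a uniform prefactor. The favourable behaviour of a single function that is large near infinity is known from Balaji and Meyn (2000) and Meyn (2006). What we need in addition is uniformity over test functions, under the stationary law.

Section 2 states the results and Section 3 contains the lemmas. Sections 4–7 prove the theorems. Section 8 gives three examples showing that the remaining restrictions cannot simply be omitted.

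## 2. Main results

We write $L^1=L^1(\mathbb R^d,dx)$ and $\langle g,V\rangle=\int gV\,dx$. The space of bounded Borel functions is $b\mathcal B$, with supremum norm $\|\cdot\|$, and $\|\nu-\mu\|_{\rm TV}=\sup_{\|V\|\le1}(\nu(V)-\mu(V))$. For $g\in L^1$, put $J(g)=J(g\,dx)$ if $g$ is a probability density and $J(g)=+\infty$ otherwise.

Fix $L\ge1$, and let $\mathcal A_{\mu,p}(L)$ be the set of probability measures $\beta\ll\mu$ with $\|d\beta/d\mu\|_{L^p(\mu)}\le L$. Our class of initial measures is

$$\mathcal A=\begin{cases}\mathcal A_{\mu,2}(L),&\text{if $P$ is reversible or satisfies (UI)},\\ \mathcal A_{\mu,\infty}(L),&\text{otherwise.}\end{cases}$$

For a sequence of events $E_n$, set

$$\underline\ell(E_n)=\liminf_{n\to\infty}\frac1n\log\inf_{\beta\in\mathcal A}\mathbb P_\beta(E_n),\qquad \overline\ell(E_n)=\limsup_{n\to\infty}\frac1n\log\sup_{\beta\in\mathcal A}\mathbb P_\beta(E_n).$$

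The four theorems carry the same numbers as their counterparts in Lei (2006). The main one is Theorem 2.2. We begin with the weak topology $\sigma(L^1,L^\infty)$.

**Theorem 2.1.** *Assume* (H) *and* (1.2). *For every weakly open $O\subset L^1$,*
$$\underline\ell(f_n^*\in O)\ge-\inf_OJ.$$
*If $J$ is inf-compact for the weak topology, then for every weakly closed $F\subset L^1$,*
$$\overline\ell(f_n^*\in F)\le-\inf_FJ.$$

Thus inf-compactness of $J$, which is part of the conclusion of Lei's theorem, is by itself sufficient. It follows from (UI) by Wu (2000, Theorem 5.1).

For $D_n^*$, even inf-compactness is unnecessary. Define

$$I(\delta)=\inf\{J(g);\ \|g-f\|_1\ge\delta\}\quad(0\le\delta<2),\qquad I(2)=I(2-). \tag{2.1}$$

With ${\rm kl}(q|p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}$, the rate function of the independent case is

$$I_0(\delta)=\inf_{0<p<1-\delta/2}{\rm kl}(p+\delta/2\,|\,p).$$

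Recall that a set $B$ is *small* if, for some $m\ge1$, the measures $P^m(x,\cdot)$, $x\in B$, dominate a common non-zero measure. Let $\tau_B=\min\{n\ge1;\ X_n\in B\}$. We call $P$ *geometrically recurrent* if $\sup_{x\in B}\mathbb E_x\kappa^{\tau_B}<\infty$ for some $\kappa>1$ and some small set $B$ with $\mu(B)>0$. For aperiodic chains this is geometric ergodicity (Meyn and Tweedie 1993, Chapter 15).

**Theorem 2.2.** *Assume* (H), (1.2) *and* (1.3).

(a) *For every $\delta\in(0,2)$,*
$$\underline\ell(D_n^*>\delta)=\overline\ell(D_n^*\ge\delta)=-I(\delta). \tag{2.2}$$
*More generally, $\underline\ell(D_n^*\in O)\ge-\inf_OI$ and $\overline\ell(D_n^*\in F)\le-\inf_FI$ for $O$ open and $F$ closed in $[0,2]$. The same LDP holds under $\mathbb P_x$ for $\mu$-almost every $x$.*

(b) *We have $I\le I_0$ on $[0,2)$, and for $0\le\delta<\delta'<2$,*
$$0\le I(\delta')-I(\delta)\le\frac{2(\delta'-\delta)}{2-\delta'}\log\frac4{2-\delta'}. \tag{2.3}$$

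(c) *If $P$ is geometrically recurrent, then $I>0$ on $(0,2]$. Otherwise $I\equiv0$.*

By (b), no irreducible chain has a better error exponent than independent sampling, at any radius. Also by (b), the function $I$ agrees with Lei's, which is defined with a strict inequality in (2.1).

We next consider small balls in norm.

**Theorem 2.3.** *Assume* (H), (1.2) *and* (1.3). *For all $g\in L^1$ and $\varepsilon>0$,*
$$\underline\ell(\|f_n^*-g\|_1<\varepsilon)\ge-J(g). \tag{2.4}$$
*Suppose further that either* (i) *$J$ is weakly inf-compact, or* (ii) *$P$ is Feller and $g\,dx\ll\mu$. Then*
$$\lim_{\varepsilon\to0}\underline\ell(\|f_n^*-g\|_1<\varepsilon)=\lim_{\varepsilon\to0}\overline\ell(\|f_n^*-g\|_1<\varepsilon)=-J(g). \tag{2.5}$$

Finally, let $\Theta$ be either the model of all pairs $(P,\mu)$ satisfying (H), or its submodel of reversible pairs. Let $\mathcal D$ be a weak\* dense subset of the unit ball of $L^\infty$. Call an $L^1$-valued estimator $T_n=T_n(X_0,\dots,X_n)$ *consistent* if $\langle T_n,V\rangle\to\mu(V)$ in $\mathbb P_\mu$-probability for all $V\in\mathcal D$ and all $(P,\mu)\in\Theta$. The estimator $f_n^*$ is consistent by Lemma 3.6.

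**Theorem 2.4.** *Let $(P,\mu)\in\Theta$.*

(a) *Every consistent estimator satisfies*
$$\liminf_{n\to\infty}\frac1n\log\mathbb P_\mu(\|T_n-f\|_1>\delta)\ge-I(\delta),\qquad0<\delta<2.$$
*Under* (1.2) *and* (1.3), *$f_n^*$ attains this bound for every $\delta$.*

(b) *If $P$ is geometrically recurrent, then $\sigma^2(V)=\lim_nn^{-1}{\rm var}_{\mathbb P_\mu}(\sum_{i<n}V(X_i))$ exists for $V\in b\mathcal B$, the number $\sigma_*^2=\sup_{\|V\|\le1}\sigma^2(V)$ lies in $[1,\infty)$, and*
$$\lim_{\delta\to0+}\frac{I(\delta)}{\delta^2}=\frac1{2\sigma_*^2}.$$

## 3. Preliminary lemmas

Assumption (H) is in force, and "a.e." refers to $\mu$. Since $\mu$ is invariant, $P$ preserves a.e. inequalities. By Meyn and Tweedie (1993, Theorem 13.3.4),

$$d_m(x):=\Big\|\frac1m\sum_{k=0}^{m-1}P^k(x,\cdot)-\mu\Big\|_{\rm TV}\to0\quad\text{a.e.} \tag{3.1}$$

In particular, the stationary chain is ergodic.

For $V\in b\mathcal B$, put $S_n(V)=\sum_{i=0}^{n-1}V(X_i)$ and $P^Vu=e^VPu$. Then $|nL_n(V)-S_n(V)|\le\|V\|$ and $(P^V)^nu(x)=\mathbb E_x[e^{S_n(V)}u(X_n)]$.

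The function $J$ is convex and non-negative, and $J(\mu)=0$ by Jensen's inequality. We *define*

$$\Lambda(V)=\sup_\nu\{\nu(V)-J(\nu)\}. \tag{3.2}$$

Thus $\mu(V)\le\Lambda(V)\le\sup V$ and $\Lambda(V+c)=\Lambda(V)+c$. In general $\Lambda(V)$ is not the growth rate of $\mathbb E_\mu e^{S_n(V)}$.

Call a Borel set $G$ *connecting* if $\mu(G)>0$ and there are $m\ge1$ and $c>0$ such that

$$\sum_{k=1}^mP^k(x,A)\ge c\,\mu(A\cap G)\qquad\text{for all $x\in G$ and all Borel $A$.} \tag{3.3}$$

Subsets of positive measure of a connecting set are connecting. The first lemma is a variant of the classical construction of small sets.

**Lemma 3.1.** *There are connecting sets of measure arbitrarily close to $1$.*

**Proof.** Let $R_k=\sum_{j=1}^kP^j$. Choose jointly measurable densities $r_k(x,y)$, increasing in $k$, for the parts of $R_k(x,\cdot)$ that are absolutely continuous with respect to $\mu$. By irreducibility, for each $x$ we have $\lim_kr_k(x,y)>0$ for a.e. $y$. By Fubini's theorem, the sets

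$$G_k=\{x;\ \mu(r_k(x,\cdot)\ge1/k)\ge\tfrac23,\ \ \mu(r_k(\cdot,x)\ge1/k)\ge\tfrac23\}$$

increase to a set of full measure. For $x,y\in G_k$ we have $\int r_k(x,z)r_k(z,y)\mu(dz)\ge1/(3k^2)$. Since $R_k^2\le kR_{2k}$, (3.3) holds for $G_k$ with $m=2k$ and $c=1/(3k^3)$. □

Part (a) of the next lemma is a form of the duality between $J$ and the convergence parameter of $P^V$ (de Acosta 1988; 2022). We include a direct proof.

**Lemma 3.2.** (a) *$\Lambda(V)\le0$ if and only if there is a Borel function $u$ with $0<u<\infty$ and $P^Vu\le u$ a.e.*

(b) *Let $G$ be connecting and $t>0$. There is $C=C(G,t)$ such that, if $\|V\|\le t$, any $u$ as in* (a) *can be rescaled to satisfy $u\ge1$ a.e. on $G$ and $\mu(u1_G)\le C$. Consequently, for every $V$ with $\|V\|\le t$,*
$$\mu\big(1_G(P^V)^n1_G\big)\le C(G,2t)\,e^{n\Lambda(V)},\qquad n\ge0. \tag{3.4}$$

**Proof.** *Step 1. Normalization.* Suppose that $0\le u\le\infty$, $P^Vu\le u$ a.e. and $\|V\|\le t$. Then $P^ku\le e^{kt}u$ a.e. for all $k$. By irreducibility, $u$ is a.e. positive unless it is a.e. zero, and a.e. finite unless it is a.e. infinite. By (3.3),
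$$c\,\mu(u1_G)\le me^{mt}u\quad\text{a.e. on }G.$$
If $0<u<\infty$ a.e., we may therefore rescale so that $\mu(u1_G)=C:=me^{mt}/c$. Then $u\ge1$ a.e. on $G$.

*Step 2. Sufficiency in* (a). Put $u_R=u\wedge R+1/R$. Then a.e.
$$\log\frac{u_R}{Pu_R}\ge\log\frac{u\wedge R+1/R}{(e^{-V}u)\wedge R+1/R}.$$
The right side has absolute value at most $\|V\|$ and tends to $V$ as $R\to\infty$. Using $Ru_R$ in (1.4), we get $J(\nu)\ge\nu(V)$ for all $\nu\ll\mu$. Hence $\Lambda(V)\le0$.

*Step 3. Necessity in* (a). Let $\mathcal C$ be the set of $V\in L^\infty(\mu)$ for which such a $u$ exists. It contains $0$, and with each $V$ it contains every $W\le V$. It is convex, by Hölder's inequality applied to $u_1^su_2^{1-s}$.

Suppose that $V_k\in\mathcal C$, $\|V_k\|\le t$ and $V_k\to V$ a.e. Normalize the corresponding $u_k$ as in Step 1 and put $u=\liminf u_k$. Fatou's lemma gives $P^Vu\le u$ a.e. and $\mu(u1_G)\le C$, while $u\ge1$ a.e. on $G$. By Step 1, $V\in\mathcal C$.

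It follows that $\mathcal C\cap\{\|V\|\le t\}$ is convex and closed in $L^2(\mu)$. It is therefore weakly closed in $L^2(\mu)$, and so weak\* closed in $L^\infty(\mu)$. By the Krein–Šmulian theorem, $\mathcal C$ is weak\* closed.

If $V\notin\mathcal C$, there is then $\phi\in L^1(\mu)$ with $\mu(\phi V)>\sup_{W\in\mathcal C}\mu(\phi W)$. Since $\mathcal C$ contains all bounded non-positive functions, $\phi\ge0$, and we may assume that $\nu=\phi\mu$ is a probability measure. All the functions $\log(u/Pu)$ in (1.4) belong to $\mathcal C$. Hence $\nu(V)>J(\nu)$ and $\Lambda(V)>0$.

Finally, apply (a) and Step 1 to $V-\Lambda(V)$, whose norm is at most $2t$. Since $1_G\le u$ a.e., we obtain (3.4). □

The next lemma is the heart of the paper. It removes the two indicators from (3.4).

**Lemma 3.3.** *Let $G$ be connecting and $t>0$. Let $\mathcal V(G,t)$ be the set of $V\in b\mathcal B$ such that $\|V\|\le t$ and $V=\sup V$ on $G^c$.*

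(a) *There is $C<\infty$ such that $\mathbb E_\mu e^{nL_n(V)}\le Cn^2e^{n\Lambda(V)}$ for all $n\ge1$ and $V\in\mathcal V(G,t)$.*

(b) *There is a sequence $\gamma_n\to0$ such that $\mathbb E_\beta e^{nL_n(V)}\le e^{n(\Lambda(V)+\gamma_n)}$ for all $n\ge1$, $\beta\in\mathcal A$ and $V\in\mathcal V(G,t)$.*

**Proof.** (a) Put $W=V-\Lambda(V)-1/n$. It suffices to bound $\mathbb E_\mu e^{S_n(W)}$ by a constant times $n^2$. This is trivial if $\sup W\le0$. Otherwise $W>0$ on $G^c$, and $W\ge-2t$ everywhere.

Extend the stationary chain to negative times, and let
$$\rho=\min\{i\ge1;\ X_{-i}\in G\},\qquad\tau=\min\{j\ge0;\ X_{n+j}\in G\}.$$
Both are almost surely finite by ergodicity. When the range of summation is extended from $[0,n-1]$ to $[-\rho,n+\tau-1]$, all the added terms except $W(X_{-\rho})$ are positive. Hence
$$S_n(W)\le2t+\sum_{k=-\rho}^{n+\tau-1}W(X_k).$$
On $\{\rho=i,\tau=j\}$, both $X_{-i}$ and $X_{n+j}$ lie in $G$. By stationarity and (3.4),
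$$\mathbb E_\mu e^{S_n(W)}\le e^{2t}\sum_{i\ge1,\,j\ge0}\mu\big(1_G(P^W)^{n+i+j}1_G\big)\le e^{2t}C(G,2t)\sum_{i,j\ge0}e^{-(i+j)/n}\le4e^{2t}C(G,2t)\,n^2.$$

(b) For $\beta\le L\mu$ this follows from (a). In the other two cases put $g_n(x)=\mathbb E_xe^{nL_n(V)}$. Since $\beta(g_n)\le L\|g_n\|_{L^2(\mu)}$, it suffices to bound this norm.

Suppose first that $P$ is reversible. Under $\mathbb P_\mu$ and given $X_n$, the two halves of $2nL_{2n}(V)$ are independent, and each has the law of $nL_n(V)$ under $\mathbb P_{X_n}$. Thus $\|g_n\|_{L^2(\mu)}^2=\mathbb E_\mu e^{2nL_{2n}(V)}$, and (a) applies.

Suppose next that (UI) holds, and let $0<\eta\le\frac12$. There is $R$ such that, for all $g\ge0$ with $\|g\|_{L^2(\mu)}=1$,
$$\|P^Ng\|_{L^2(\mu)}\le\eta/2+(R\mu(g))^{1/2}\le\eta+C_\eta\mu(g),\qquad C_\eta=R/(2\eta).$$
Here the first inequality comes from splitting according to whether $P^Ng>R$. By homogeneity and iteration, for all $0\le g\in L^2(\mu)$,
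$$\|P^{kN}g\|_{L^2(\mu)}\le\eta^k\|g\|_{L^2(\mu)}+2C_\eta\mu(g).$$
A time shift by $kN$ changes $nL_n(V)$ by at most $2kNt$, so $g_n\le e^{2kNt}P^{kN}g_n$. Given $\varepsilon>0$, take $k=\lceil\varepsilon n\rceil$ and $\eta\le e^{-2t/\varepsilon}$. Then $\eta^k\|g_n\|_{L^2(\mu)}\le e^{-nt}\le e^{n\Lambda(V)}$, and (a) gives
$$\|g_n\|_{L^2(\mu)}\le e^{2\lceil\varepsilon n\rceil Nt}(1+2C_\eta Cn^2)\,e^{n\Lambda(V)}.$$
This bound is uniform in $V$, and $\varepsilon$ is arbitrary. □

**Lemma 3.4 (A uniform inequality of Cramér type).** *If $0\le\delta<2$ and $r>\delta$, then*
$$\limsup_{n\to\infty}\frac1n\log\sup_{\|V\|\le1}\ \sup_{\beta\in\mathcal A}\mathbb P_\beta\big(L_n(V)-\mu(V)\ge r\big)\le-I(\delta).$$

**Proof.** Put $\varepsilon=(r-\delta)/2$. Fix $t>0$ and a connecting set $G$ with $2\mu(G^c)\le\varepsilon$.

For $\|V\|\le1$, let $U=V1_G+1_{G^c}$. Then $V\le U$ and $\mu(U)\le\mu(V)+\varepsilon$, so the event in question implies
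$$L_n(U)\ge y:=\mu(U)+\delta+\varepsilon.$$
Moreover, $sU\in\mathcal V(G,t)$ for $0\le s\le t$. By Markov's inequality and Lemma 3.3(b), the probability is at most
$$\exp\Big(n\gamma_n-n\max_{0\le s\le t}\{sy-\Lambda(sU)\}\Big).$$

The function $J(\nu)+s(y-\nu(U))$ is convex in $\nu\in\{J<\infty\}$ and affine in $s$, which ranges over a compact interval. The minimax theorem (Fan 1953) gives
$$\max_{0\le s\le t}\{sy-\Lambda(sU)\}=\inf_\nu\{J(\nu)+t(y-\nu(U))^+\}\ge\min\{I(\delta),t\varepsilon\}.$$
For the last inequality, note that $y-\nu(U)\ge\varepsilon$ whenever $\|\nu-\mu\|_{\rm TV}<\delta$. Let $n\to\infty$ and then $t\to\infty$. □

We now adapt the partition argument of Devroye (1983) and Louani (2000). The test functions will equal $1$ outside a cube, so that no exponential tightness is needed.

**Lemma 3.5.** *Assume* (1.2) *and* (1.3), *and let $\varepsilon>0$. There are deterministic finite subsets $\mathcal V_n$ of the unit ball of $b\mathcal B$, with $\log\#\mathcal V_n=o(n)$, such that for all large $n$ and all trajectories,*
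$$D_n^*\le\max_{V\in\mathcal V_n}\big(L_n(V)-\mu(V)\big)+\varepsilon.$$

**Proof.** Put $\eta=\varepsilon/5$. Choose $\zeta>0$ such that $\|K(\cdot-z)-K\|_1\le\eta$ for $|z|\le\zeta$, and a cube $\Gamma$ with $\mu(\Gamma^c)\le\eta$. Partition $\Gamma$ into $O(a_n^{-d})=o(n)$ cells $B$ of diameter at most $\zeta a_n$.

If $h\ge a_n$ and $x,y$ lie in the same cell, then $\|K_h(\cdot-x)-K_h(\cdot-y)\|_1\le\eta$. Move the mass of each cell to one of its points, both for $L_n$ and for $\mu$. This gives
$$\begin{aligned}\|K_h*(L_n-\mu)\|_1&\le2\eta+\sum_B|L_n(B)-\mu(B)|+L_n(\Gamma^c)+\mu(\Gamma^c)\\&\le4\eta+\max_{V\in\mathcal V_n}\big(L_n(V)-\mu(V)\big),\end{aligned}$$
where $\mathcal V_n$ consists of the functions equal to $1$ on $\Gamma^c$ and to a constant $\pm1$ on each cell. Finally, $\sup_{h\le b_n}\|K_h*f-f\|_1\le\eta$ for large $n$. □

For $V\in b\mathcal B$, put $V_h(x)=\int K(z)V(x+hz)\,dz$, so that $\langle f_n^*,V\rangle=L_n(V_{h_n})$. The function $\omega_b^V=\sup_{0<h\le b}|V_h-V|$ is Borel, since $V_h(x)$ is continuous in $h>0$, and it is bounded by $2\|V\|$. Approximating $K$ in $L^1$ by bounded functions of compact support shows that, at every Lebesgue point of $V$ and hence a.e.,

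$$\omega_b^V\downarrow0\quad\text{as }b\downarrow0. \tag{3.5}$$

**Lemma 3.6.** (a) *Under* (1.2), *$\langle f_n^*,V\rangle\to\mu(V)$ $\mathbb P_\mu$-almost surely, for each $V\in b\mathcal B$.*

(b) *Under* (1.2) *and* (1.3), *$D_n^*\to0$ $\mathbb P_\mu$-almost surely.*

**Proof.** (a) The ergodic theorem gives $\limsup_n|\langle f_n^*,V\rangle-\mu(V)|\le\mu(\omega_b^V)$ for each $b>0$. Apply (3.5).

(b) Fix $m$ and $\varepsilon$. For $\|V\|\le1$, put $\varphi=m^{-1}\sum_{k<m}\sum_{j<k}P^jV$. Then $\|\varphi\|\le m$ and $\varphi-P\varphi=V-m^{-1}\sum_{k<m}P^kV$. Hence
$$S_n(V)-n\mu(V)\le M_n(V)+2m+S_n(d_m),\qquad M_n(V):=\sum_{i=1}^n\big(\varphi(X_i)-P\varphi(X_{i-1})\big).$$
Azuma's inequality gives
$$\mathbb P_\mu\Big(\max_{V\in\mathcal V_n}M_n(V)>n\varepsilon\Big)\le\#\mathcal V_n\,e^{-n\varepsilon^2/(8m^2)},$$
which is summable. By Lemma 3.5 and the ergodic theorem, $\limsup_nD_n^*\le2\varepsilon+\mu(d_m)$ almost surely. Now use (3.1). □

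All our lower bounds come from the change of measure of Donsker and Varadhan (1976).

**Lemma 3.7.** *Let $J(\nu)<\infty$, $0<s<1$ and $\nu_s=(1-s)\nu+s\mu$. There is a kernel $Q$, reversible if $P$ is, such that $(Q,\nu_s)$ satisfies* (H) *and its path laws $\mathbb Q$ have the following properties for any events $E_n\in\sigma(X_0,\dots,X_n)$.*

(a) *If $\mathbb Q_{\nu_s}(E_n)\to1$, then $\underline\ell(E_n)\ge-J(\nu)$.*

(b) *If $1_{E_n}\to1$ $\mathbb Q_{\nu_s}$-almost surely, then $\liminf_nn^{-1}\log\mathbb P_x(E_n)\ge-J(\nu)$ for a.e. $x$.*

**Proof.** Write $H$ for relative entropy and $(\nu\otimes P)(dx,dy)=\nu(dx)P(x,dy)$. We use the Donsker–Varadhan formula
$$J(\nu)=\min\{H(\pi\,|\,\nu\otimes P);\ \text{both marginals of $\pi$ equal }\nu\}.$$
It needs no regularity of $P$. Indeed, the minimum over $\pi$ with marginals $(\nu,\nu')$ is a convex, $\tau$-inf-compact function of $\nu'$. Its Legendre transform is $V\mapsto\nu(\log Pe^V)$, and biconjugation at $\nu'=\nu$ gives the formula.

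Take a minimizer $\pi$ and put $\pi_s=(1-s)\pi+s\,\mu\otimes P$. This measure has both marginals equal to $\nu_s$ and is equivalent to $\nu_s\otimes P$. Let $\psi$ be its density. By joint convexity of entropy,
$$\pi_s(\log\psi)=H(\pi_s\,|\,\nu_s\otimes P)\le J(\nu).$$

Suppose that $P$ is reversible, and let $\phi=d\nu_s/d\mu$. The entropy of the transpose of $\pi_s$ with respect to $\nu_s\otimes P$ is
$$\int\big[\log\psi(x,y)+\log\phi(x)-\log\phi(y)\big]\,\pi_s(dx,dy).$$
As for any relative entropy, the integrand has an integrable negative part. The same is then true of $\log\phi(x)-\log\phi(y)$. This difference has integral zero: replace $\phi$ by $\phi\wedge R$, and apply monotone convergence to the positive and negative parts. So in the reversible case we may symmetrize $\pi_s$ without increasing its entropy, and we do so.

Choose a version of $\psi$ with $0<\psi<\infty$ and $\int\psi(x,y)P(x,dy)=1$ everywhere, and set $Q(x,dy)=\psi(x,y)P(x,dy)$. Then $(Q,\nu_s)$ satisfies (H), and it is reversible if $P$ is.

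For $\varepsilon>0$, let
$$F_n=\Big\{\sum_{i<n}\log\psi(X_i,X_{i+1})\le n(J(\nu)+\varepsilon)\Big\},\qquad e_n(x)=1-\mathbb Q_x(E_n\cap F_n).$$
By the ergodic theorem, $1_{F_n}\to1$ $\mathbb Q_{\nu_s}$-almost surely. Also,
$$\mathbb P_x(E_n)\ge e^{-n(J(\nu)+\varepsilon)}(1-e_n(x)).$$
In case (a), $\sup_{\beta\in\mathcal A}\beta(e_n)\le L\mu(e_n)^{1/2}\le L(\nu_s(e_n)/s)^{1/2}\to0$. In case (b), $e_n\to0$ a.e. Let $\varepsilon\to0$ along a sequence. □

The last lemma uses analytic perturbation theory, as in Kontoyiannis and Meyn (2003) and Lei (2006). It is needed only for Theorems 2.2(c) and 2.4(b).

**Lemma 3.8.** *If $P$ is geometrically recurrent, then $\sigma^2(V)$ exists, $\sigma_*^2<\infty$, and there are $t_0,C>0$ such that*
$$\big|\Lambda(tV)-t\mu(V)-\tfrac12t^2\sigma^2(V)\big|\le C|t|^3\qquad\text{for }|t|\le t_0,\ \|V\|\le1.$$

**Proof.** Let $B$ and $\kappa$ be as in the definition. Put $w_0=1$ on $B$ and $w_0(x)=\mathbb E_x\kappa^{\tau_B}$ off $B$. Then $Pw_0\le\kappa^{-1}w_0+b1_B$ for some $b<\infty$. By Jensen's inequality, $w=\sqrt{w_0}$ satisfies a drift inequality of the same form.

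Both functions also satisfy such an inequality for $\tilde P=({\rm Id}+P)/2$. This kernel is irreducible and aperiodic, and $B$ is small for it. Let $\mathbb B_w$ be the space of complex Borel functions $g$ on the absorbing set $\{w<\infty\}$ with finite norm $\sup|g|/w$. By Meyn and Tweedie (1993, Theorems 14.3.7 and 15.0.1), $\mu(w^2)<\infty$ and $\tilde P^n\to1\otimes\mu$ in operator norm on $\mathbb B_w$. Hence $1$ is an isolated, algebraically simple eigenvalue of $P=2\tilde P-{\rm Id}$. The drift inequality also shows that the powers of $P$ are uniformly bounded on $\mathbb B_w$.

For complex $V$, we have $P^V\to P$ in operator norm as $\|V\|\to0$. So there is $t_1>0$ such that, for $\|V\|\le t_1$, the spectrum of $P^V$ in a fixed small disc about $1$ consists of one simple eigenvalue $\lambda(V)$. The function $z\mapsto\lambda(zV)$ is analytic, and the eigenprojection $\Pi_V$ tends to $1\otimes\mu$ as $\|V\|\to0$ (Kato 1984, Theorems IV.3.16 and VII.1.8).

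Let $V$ be real, and decrease $t_1$ if necessary. The spectral radius of the positive operator $P^V$ belongs to its spectrum and to $[e^{-t_1},e^{t_1}]$, so it equals $\lambda(V)$. Therefore
$$\Pi_V=\lim_{z\downarrow\lambda(V)}(z-\lambda(V))\sum_{n\ge0}z^{-n-1}(P^V)^n$$
is a positive operator. The eigenfunction $\Pi_V1$ is non-negative and has positive integral, so it is a.e. positive by Step 1 of Lemma 3.2. That lemma gives $\Lambda(V)\le\log\lambda(V)$.

If this inequality were strict, (3.4) would give $\mu(1_G\Pi_V1_G)=0$ for a fixed connecting set $G$. But for small $t_1$ this number is close to $\mu(G)^2$. Hence $\Lambda(V)=\log\lambda(V)$.

Cauchy's estimates for $z\mapsto\log\lambda(zV)$ now bound the second Taylor coefficient and the third-order remainder, uniformly over $\|V\|\le1$. To identify the coefficients, we may assume $\mu(V)=0$. Let $\hat V\in\mathbb B_w\subset L^2(\mu)$ solve $\hat V-P\hat V=V$. Expanding the eigenvalue equation and integrating against $\mu$ gives
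$$\lambda(zV)=1+z^2\mu\big(\tfrac12V^2+VP\hat V\big)+O(z^3)=1+\tfrac12z^2\mu\big(\hat V^2-(P\hat V)^2\big)+O(z^3).$$
Finally, $S_n(V)$ differs from the martingale $\sum_{i=1}^n(\hat V(X_i)-P\hat V(X_{i-1}))$ by a term bounded in $L^2(\mathbb P_\mu)$. Thus $\sigma^2(V)=\mu(\hat V^2-(P\hat V)^2)$. □

## 4. Proof of Theorem 2.1

### 4.1. Upper bound

We first show that, for $V\in b\mathcal B$,

$$\limsup_{n\to\infty}\frac1n\log\sup_{\beta\in\mathcal A}\mathbb E_\beta e^{n\langle f_n^*,V\rangle}\le\Lambda(V). \tag{4.1}$$

Let $t>\|V\|$ and $\varepsilon>0$. By Lemma 3.1 and (3.5), there are $b>0$ and a connecting set $G$ such that $\mu(G^c)\le\varepsilon$ and $\omega_b^V\le\varepsilon$ on $G$. Put $U=V1_G+t1_{G^c}\in\mathcal V(G,t)$. For large $n$ we have $\langle f_n^*,V\rangle\le L_n(U)+\varepsilon$. By Lemma 3.3, the left side of (4.1) is at most $\Lambda(U)+\varepsilon$.

Only measures with $J(\nu)\le2t$ matter in the supremum defining $\Lambda(U)$. Hence
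$$\Lambda(U)\le\Lambda(V)+2t\sup_{J(\nu)\le2t}\nu(G^c).$$
By inf-compactness and the Dunford–Pettis theorem, the densities $d\nu/d\mu$ of these measures are uniformly integrable. Letting $\varepsilon\to0$ proves (4.1).

Now let $F$ be weakly closed. We may assume $\inf_FJ>0$, and we take $0\le c<\inf_FJ$. The set $\{J\le c\}$ is weakly compact and disjoint from $F$. So there are $V_1,\dots,V_m\in b\mathcal B$ such that, with $\Phi(g)=(\langle g,V_i\rangle)_{i\le m}$, the sets $\Phi(F)$ and $\Phi(\{J\le c\})$ are at positive distance.

The function $J_\Phi(y)=\inf\{J(g);\ \Phi(g)=y\}$ is convex and inf-compact. By (3.2), it is therefore the Legendre transform of $z\mapsto\Lambda(\sum z_iV_i)$. The vectors $\Phi(f_n^*)$ stay in a fixed compact set. Apply (4.1) and the Gärtner–Ellis upper bound for compact sets (Dembo and Zeitouni 1998, Theorem 4.5.3), along an arbitrary sequence of initial measures in $\mathcal A$. We obtain
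$$\overline\ell(f_n^*\in F)\le-\inf_{\overline{\Phi(F)}}J_\Phi\le-c.$$
Let $c\uparrow\inf_FJ$.

### 4.2. Lower bound

Let $g\in O$ with $J(g)<\infty$, and take $s$ so small that $g_s=(1-s)g+sf\in O$. Let $Q$ be given by Lemma 3.7 for $\nu=g\,dx$. Lemma 3.6(a), applied to $Q$, shows that $\mathbb Q_{\nu_s}(f_n^*\in O)\to1$. Hence $\underline\ell(f_n^*\in O)\ge-J(g)$. □

## 5. Proof of Theorem 2.2

*Part 1. Lower bound.* Let $J(g)<\infty$ and $\varepsilon>0$, and take $s$ with $\|g_s-g\|_1<\varepsilon$. Lemma 3.6(b), applied to $Q$, gives $\|f_n^*-g_s\|_1\to0$ $\mathbb Q_{\nu_s}$-almost surely. Lemma 3.7 then yields (2.4), and also its analogue under $\mathbb P_x$ for a.e. $x$.

Since $J$ is convex and $J(f)=0$, the infimum in (2.1) may be restricted to $\|g-f\|_1=\delta$. Therefore

$$\underline\ell(|D_n^*-\delta|<\varepsilon)\ge-I(\delta),\qquad0\le\delta<2,\ \varepsilon>0. \tag{5.1}$$

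Using a minimizing sequence of densities $g$, we get the same bound under $\mathbb P_x$ for a.e. $x$.

*Part 2. Upper bound.* Let $0\le\delta<r\le2$ and $0<\varepsilon<r-\delta$. By Lemma 3.5, for large $n$,
$$\mathbb P_\beta(D_n^*\ge r)\le\#\mathcal V_n\sup_{\|V\|\le1}\mathbb P_\beta\big(L_n(V)-\mu(V)\ge r-\varepsilon\big).$$
Since $\log\#\mathcal V_n=o(n)$, Lemma 3.4 gives

$$\overline\ell(D_n^*\ge r)\le-I(\delta). \tag{5.2}$$

As $\mu\in\mathcal A$, the function $x\mapsto\sum_ne^{cn}\mathbb P_x(D_n^*\ge r)$ is $\mu$-integrable for each $c<I(\delta)$. So (5.2) also holds under $\mathbb P_x$ for a.e. $x$.

*Part 3. Proof of* (b). Lemma 3.4 is uniform over all Borel test functions. We exploit this by applying it to very fine random sets.

*Step 1. A comparison inequality.* Let $J(\nu)<\infty$ and let $A$ be a Borel set. Let $p$ and $q$ be functions that are constant on $A$ and on $A^c$, with $0<p<1$ and $0\le q\le1$. Put $\xi={\rm kl}(q|p)$. We claim that

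$$I(\delta)\le J(\nu)+\nu(\xi)\qquad\text{whenever }0\le\delta<2(\nu(q)-\mu(p)). \tag{5.3}$$

Take $\varepsilon>0$ so small that $r:=2(\nu(q)-\mu(p)-3\varepsilon)>\delta$. Let
$$E_n=\Big\{L_n(q)\ge\nu(q)-\varepsilon,\quad\sum_{i=0}^n\xi(X_i)\le n(\nu(\xi)+\varepsilon)\Big\}.$$
Lemma 3.7 with small $s$, together with the ergodic theorem for $Q$, gives $\liminf_nn^{-1}\log\mathbb P_\mu(E_n)\ge-J(\nu)$.

Since $\mu$ has no atoms, we can partition $A$ and $A^c$ into finitely many Borel cells of measure at most $n^{-2}$. Retain each cell with probability $p$, independently of the other cells and of the chain. Let $B$ be the union of the retained cells, and write $\mathsf P$ for its law. By Hoeffding's inequality,

$$\mathsf P\big(\mu(B)>\mu(p)+\varepsilon\big)\le e^{-2\varepsilon^2n^2}. \tag{5.4}$$

Fix a trajectory in $E_n$. Let $\mathsf P'$ be the law of $B$ when the cells visited by $X_0,\dots,X_n$ are retained with probability $q$ instead. Under $\mathsf P'$, the variable $L_n(B)\in[0,1]$ has mean $L_n(q)$. Hence
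$$\mathsf P'\big(L_n(B)\ge\nu(q)-2\varepsilon\big)\ge\varepsilon.$$

Under $\mathsf P'$, the variable $Z=\log(d\mathsf P'/d\mathsf P)$ is a sum of at most $n+1$ independent terms, bounded by a constant depending only on $p$ and $q$. Its mean is the sum of $\xi$ over the distinct visited cells, which is at most $\sum_{i=0}^n\xi(X_i)$. By Chebyshev's inequality, $\mathsf P'(Z>n(\nu(\xi)+2\varepsilon))\le\varepsilon/2$ for large $n$, uniformly over $E_n$. Consequently
$$\mathsf P\big(L_n(B)\ge\nu(q)-2\varepsilon\big)\ge\tfrac\varepsilon2\,e^{-n(\nu(\xi)+2\varepsilon)}.$$

Integrate over $E_n$ and use (5.4). By Fubini's theorem, there is a deterministic set $B_n$ such that
$$\mathbb P_\mu\big(L_n(B_n)-\mu(B_n)\ge r/2\big)\ge\tfrac\varepsilon2\,e^{-n(\nu(\xi)+2\varepsilon)}\,\mathbb P_\mu(E_n)-e^{-2\varepsilon^2n^2}.$$
Lemma 3.4 with $V=2\cdot1_{B_n}-1$ now gives $I(\delta)\le J(\nu)+\nu(\xi)+2\varepsilon$. This proves (5.3).

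*Step 2. Choice of $p$ and $q$.* First take $\nu=\mu$ and constant $p,q$, and let $q\downarrow p+\delta/2$. This gives $I\le I_0$. In particular, $I$ is finite on $[0,2)$.

Next let $0\le\delta<\delta'<2$. Take $\nu$ with $J(\nu)<\infty$ and $\|\nu-\mu\|_{\rm TV}\ge\delta$, and a set $A$ with $\nu(A)-\mu(A)\ge\delta/2$. Put
$$\theta=\frac{2-\delta'}4,\qquad s_0=\frac{\delta'-\delta}{1+\delta'/2-\delta}<1.$$
For $s_0<s<1$, choose
$$p=(1-s)1_A+s\theta,\qquad q=(1-s)1_A+s.$$
Then $2(\nu(q)-\mu(p))\ge(1-s)\delta+s(1+\delta'/2)>\delta'$. By joint convexity, $\xi\le s\,{\rm kl}(1|\theta)=s\log(1/\theta)$.

Thus (5.3) gives $I(\delta')\le J(\nu)+s\log(1/\theta)$. Take the infimum over $\nu$ and let $s\downarrow s_0$. Since $s_0\le2(\delta'-\delta)/(2-\delta')$ and $I$ is non-decreasing, we obtain (2.3).

*Part 4. Proof of* (a). We now know that $I:[0,2]\to[0,\infty]$ is continuous and non-decreasing. The lower bound for open sets follows from (5.1), and the upper bound for closed sets follows from (5.2). By continuity, only rational $\delta$, $r$ and $\varepsilon$ are needed, so a single null set serves for the LDP under $\mathbb P_x$. Taking $O=(\delta,2]$ and $F=[\delta,2]$ gives (2.2).

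*Part 5. Proof of* (c). Suppose that $P$ is geometrically recurrent. If $\|\nu-\mu\|_{\rm TV}\ge\delta$, there is $V$ with $\|V\|\le1$ and $\nu(V)-\mu(V)\ge\delta$. By (3.2) and Lemma 3.8,

$$I(\delta)\ge t\delta-\tfrac12t^2\sigma_*^2-Ct^3,\qquad0\le t\le t_0. \tag{5.5}$$

Hence $I(\delta)>0$ for $\delta>0$.

Conversely, suppose that $I(\delta)>0$ for some $\delta<2$. We deduce a bound on return times from a bound on occupation times; compare Dedecker and Gouëzel (2015, Remark 4).

Put $\eta=(2-\delta)/4$, and take a connecting set $G$ with $\mu(G)\ge1-\eta$. If $\nu(G)\le\eta$, then $\|\nu-\mu\|_{\rm TV}\ge\delta$. Therefore $\Lambda(\alpha-1_G)\le0$, where $\alpha=\min\{\eta,I(\delta)\}>0$.

Lemma 3.2 provides a finite positive $u$ with $e^{\alpha-1_G}Pu\le u$ a.e. and $u\ge1$ a.e. on $G$. Off $G$ we have $Pu\le u$ a.e., and from a.e. starting point the chain reaches $G$ almost surely. Optional stopping and Fatou's lemma give $u\ge1$ a.e. Hence, for a.e. $x$ and all $n$,

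$$\mathbb E_xe^{-S_n(1_G)}\le e^{-\alpha n}u(x). \tag{5.6}$$

Every set of positive measure contains a small set of positive measure (Meyn and Tweedie 1993, Theorem 5.2.2). So we can choose a small set $B\subset G$, with $\mu(B)>0$, on which (5.6) holds and $u$ is bounded by some $R$. By (3.3),
$$\mathbb P_y(\tau_B\le m)\ge\theta:=c\mu(B)/m>0\qquad\text{for all }y\in G.$$

Let $T_1$ be the time of the first visit to $G$, and let $T_{i+1}$ be that of the first visit at or after $T_i+m$. If $S_n(1_G)>\alpha n/2$, then at least $\alpha n/(2m)$ of these stopping times are smaller than $n$. By (5.6) and the strong Markov property,
$$\sup_{x\in B}\mathbb P_x(\tau_B>n+m)\le Re^{-\alpha n/2}+(1-\theta)^{\alpha n/(2m)}.$$
Thus $P$ is geometrically recurrent. □

## 6. Proof of Theorem 2.3

The lower bound (2.4) was proved in Part 1 of Section 5. It remains to prove the upper bound in (2.5).

*Case* (i). Closed balls of $L^1$ are weakly closed. Apply Theorem 2.1 and the lower semicontinuity of $J$.

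*Case* (ii). If $g$ is not a probability density, the event is empty for small $\varepsilon$. Otherwise put $\nu=g\,dx$. Let $u\ge1$ be bounded and continuous. By the Feller property, $W=\log(u/Pu)$ is bounded and continuous. Since $P^Wu=u$, we have $\mathbb E_xe^{S_n(W)}\le\|u\|$ for all $x$.

Let $V\le W$ be bounded and Lipschitz, so that $V_h\to V$ uniformly. On $\{\|f_n^*-g\|_1<\varepsilon\}$,
$$L_n(W)\ge L_n(V)\ge\nu(V)-\varepsilon\|V\|-o(1).$$
Markov's inequality gives $\lim_{\varepsilon\to0}\overline\ell(\|f_n^*-g\|_1<\varepsilon)\le-\nu(V)$.

Let $V\uparrow W$, and then optimize over $u$. Continuous functions suffice in (1.4), because every Borel $u$ with $1\le u\le R$ is a $(\nu+\nu P)$-almost everywhere limit of continuous functions with the same bounds. The resulting bound is therefore $-J(g)$. □

## 7. Proof of Theorem 2.4

(a) Let $\delta<\delta'<2$, and take $g$ with $J(g)<\infty$ and $\|g-f\|_1\ge\delta'$. For small $s$ we have $\|g_s-f\|_1>\delta$, so $\langle g_s-f,V\rangle>\delta$ for some $V\in\mathcal D$.

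The pair $(Q,\nu_s)$ of Lemma 3.7 belongs to $\Theta$. Consistency therefore gives $\mathbb Q_{\nu_s}(\|T_n-f\|_1>\delta)\to1$. By Lemma 3.7, the lower limit in (a) is at least $-J(g)$, and hence at least $-I(\delta')$. Let $\delta'\downarrow\delta$ and use (2.3). The estimator $f_n^*$ attains the bound by (2.2).

(b) For $v>\sigma_*^2$, take $t=\delta/v$ in (5.5). This gives $\liminf_{\delta\to0}I(\delta)/\delta^2\ge1/(2v)$. On the other hand,
$$I(\delta)\le{\rm kl}\big(\tfrac{1+\delta}2\,\big|\,\tfrac12\big)=\tfrac12\delta^2+O(\delta^4).$$
Hence $\sigma_*^2\ge1$, and the lower limit is at least $1/(2\sigma_*^2)$.

For the upper limit, fix $V$ with $\|V\|\le1$ and $v:=\sigma^2(V)>0$, and put $\bar V=V-\mu(V)$. For small $t>0$, choose $\nu_t$ with
$$t\nu_t(\bar V)-J(\nu_t)\ge\Lambda(t\bar V)-t^3.$$
For $0<\varepsilon<1$, (3.2) and Lemma 3.8 give
$$\pm\varepsilon t\,\nu_t(\bar V)\le\Lambda((1\pm\varepsilon)t\bar V)-\Lambda(t\bar V)+t^3=(\pm\varepsilon+\varepsilon^2/2)\,vt^2+O(t^3).$$
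Thus $\nu_t(\bar V)=vt+o(t)$, and then $J(\nu_t)\le vt^2/2+o(t^2)$.

With $t=(1+\varepsilon)\delta/v$, we have $\|\nu_t-\mu\|_{\rm TV}\ge\delta$ for small $\delta$. So $\limsup_{\delta\to0}I(\delta)/\delta^2\le(1+\varepsilon)^2/(2v)$. Let $\varepsilon\to0$ and optimize over $V$. □

## 8. Three counterexamples

In this section $d=1$, and $\mathsf U$ is the uniform distribution on $[0,1]$.

**Example 8.1 (Irreducibility cannot be weakened to ergodicity).** Let $X_{n+1}=2X_n\bmod1$ and $\mu=\mathsf U$. By (1.4), a measure with $J(\nu)<\infty$ is invariant and absolutely continuous, so it equals $\mu$ by ergodicity. Hence $I=+\infty$ on $(0,2]$.

With probability at least $2^{-n-2}$, however, the whole sample lies in $[0,\frac14]$, and then $D_n^*\ge\frac32-o(1)$. So (2.2) fails.

**Example 8.2 (In general, $\mathcal A_{\mu,\infty}(L)$ cannot be replaced by $\mathcal A_{\mu,2}(L)$).** Let $f(x)=2^{-\lfloor x\rfloor-1}$ on $[0,\infty)$. From $x\ge1$, the chain moves to a uniform point of $[\lfloor x\rfloor-1,\lfloor x\rfloor)$. From $x<1$, it moves according to $\mu$. Then (H) holds.

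Let $d\beta/d\mu$ be proportional to $2^{\lfloor x\rfloor/3}$, which belongs to $L^2(\mu)$. If $X_0\ge n+k$, the whole sample lies in $[k,\infty)$. Taking $k$ large, we get for every $\delta<2$
$$\liminf_nn^{-1}\log\mathbb P_\beta(D_n^*>\delta)\ge-\tfrac23\log2.$$

Now put $a=2^{3/4}$, $M=\int a^{\lfloor x\rfloor}\mu(dx)$ and $R=a(M+1)$. For a Borel set $A\subset[0,\infty)$, let $u(x)=a^{\lfloor x\rfloor}(1+R1_A(x))$. If $\mu(A)$ is small enough, then $\mu(u)\le M+1$. It follows that $u/Pu\ge a$ on $A$ and $u/Pu\ge1/(1+R)$ on $[0,\infty)$. By Lemma 3.2,
$$J(\nu)\ge\nu(A)\log a-\nu(A^c)\log(1+R).$$
If $\|\nu-\mu\|_{\rm TV}\ge2-2\eta$, we can choose $A$ with $\mu(A)\le\eta$ and $\nu(A^c)\le\eta$. Hence $I(2-)\ge\frac34\log2$, and the upper bound fails under $\mathbb P_\beta$ for $\delta$ near $2$.

**Example 8.3 (The identity (2.5) can fail for a reversible Doeblin chain).** Let $A$ be an open dense subset of $(0,1)$ of Lebesgue measure $\frac34$, and let $B=[0,1]\setminus A$. Put $P(x,\cdot)=\frac12(\delta_x+\mathsf U)$ for $x\in A$, and $P(x,\cdot)=\mathsf U$ otherwise. This chain is reversible, with $f$ proportional to $1+1_A$ on $[0,1]$, and $P(x,\cdot)\ge\frac12\mathsf U$ for all $x$.

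Let $g=4\cdot1_B$. Taking $u=1+R1_B$ in (1.4) and letting $R\to\infty$ gives $J(g)\ge\log4$. On the other hand, $Pu\ge u/2$ on $A$, so $J\le\log2$ for every density carried by $A$.

For each $j$, there is a density $g_j$ carried by $A$ with $\|K_{1/j}*(g_j-g)\|_1\le1/j$. To construct it, cut $[0,1]$ into short intervals and move the mass of $g$ within each interval onto $A$.

For fixed $h$, the map $\nu\mapsto K_h*\nu$ is continuous from weak convergence of probability measures to $L^1$. Lemma 3.7, applied to $g_j$ with small $s$, and the ergodic theorem therefore give strictly increasing integers $n_j\ge j^2$ such that
$$\mathbb P_\mu\big(\|K_{1/j}*L_n-K_{1/j}*g\|_1\le2/j\big)\ge3^{-n}\qquad\text{for }n\ge n_j.$$
Set $h_n=1/j$ for $n_j\le n<n_{j+1}$. Then (1.2) and (1.3) hold, but for every $\varepsilon>0$,
$$\liminf_nn^{-1}\log\mathbb P_\mu(\|f_n^*-g\|_1<\varepsilon)\ge-\log3>-J(g).$$
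So (2.5), unlike Theorem 2.2, does require an assumption beyond (H).

## References

Balaji, S. and Meyn, S.P. (2000) Multiplicative ergodicity and large deviations for an irreducible Markov chain. *Stochastic Process. Appl.*, **90**, 123–144.

Beirlant, J., Devroye, L., Györfi, L. and Vajda, I. (2001) Large deviations of divergence measures on partitions. *J. Statist. Plann. Inference*, **93**, 1–16.

Bryc, W. and Dembo, A. (1996) Large deviations and strong mixing. *Ann. Inst. H. Poincaré Probab. Statist.*, **32**, 549–569.

Bryc, W. and Smolenski, W. (1993) On the convergence of averages of mixing sequences. *J. Theoret. Probab.*, **6**, 473–483.

Daures, L. (2026) Large deviations for non-irreducible Markov chains on Euclidean spaces. Preprint, arXiv:2604.21663.

de Acosta, A. (1988) Large deviations for vector-valued functionals of a Markov chain: lower bounds. *Ann. Probab.*, **16**, 925–960.

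de Acosta, A. (2022) *Large Deviations for Markov Chains*. Cambridge: Cambridge University Press.

Dedecker, J. and Gouëzel, S. (2015) Subgaussian concentration inequalities for geometrically ergodic Markov chains. *Electron. Commun. Probab.*, **20**, no. 64.

Dembo, A. and Zeitouni, O. (1998) *Large Deviations Techniques and Applications*, 2nd edn. New York: Springer-Verlag.

Devroye, L. (1983) The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates. *Ann. Statist.*, **11**, 896–904.

Donsker, M.D. and Varadhan, S.R.S. (1976) Asymptotic evaluation of certain Markov process expectations for large time, III. *Commun. Pure Appl. Math.*, **29**, 389–461.

Fan, K. (1953) Minimax theorems. *Proc. Natl. Acad. Sci. USA*, **39**, 42–47.

Kato, T. (1984) *Perturbation Theory for Linear Operators*, 2nd edn. Berlin: Springer-Verlag.

Kontoyiannis, I. and Meyn, S.P. (2003) Spectral theory and limit theorems for geometrically ergodic Markov processes. *Ann. Appl. Probab.*, **13**, 304–362.

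Lei, L. (2006) Large deviations of the kernel density estimator in $L^1(\mathbb R^d)$ for reversible Markov processes. *Bernoulli*, **12**, 65–83.

Lei, L. and Wu, L. (2005) Large deviations of kernel density estimator in $L^1(\mathbb R^d)$ for uniformly ergodic Markov processes. *Stochastic Process. Appl.*, **115**, 275–298.

Lei, L., Wu, L. and Xie, B. (2003) Large deviations and deviation inequality for kernel density estimator in $L_1(\mathbb R^d)$-distance. In H. Zhang and J. Huang (eds), *Development of Modern Statistics and Related Topics*, pp. 89–97. River Edge, NJ: World Scientific.

Louani, D. (2000) Large deviations for the $L_1$-distance in kernel density estimation. *J. Statist. Plann. Inference*, **90**, 177–182.

Meyn, S.P. (2006) Large deviation asymptotics and control variates for simulating large functions. *Ann. Appl. Probab.*, **16**, 310–339.

Meyn, S.P. and Tweedie, R.L. (1993) *Markov Chains and Stochastic Stability*. London: Springer-Verlag.

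Wu, L. (2000) Uniformly integrable operators and large deviations for Markov processes. *J. Funct. Anal.*, **172**, 301–376.
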